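# A DIRECT PROOF OF THE REDUCTION THEOREM FOR COMPOSITIONAL MODELS

Claude

*Autonomous unpublished manuscript*

The reduction theorem of Bína and Jiroušek removes a whole group of variables from a compositional model at once. Its original proof eliminates these variables one after another and needs positive distributions. We give a short proof that uses only the distributive law and the factorization criterion for conditional independence. It applies to every generating sequence of distributions of finite-valued variables whose composition is defined, so positivity is not needed. We also give a separate short proof of the theorem on elimination of a single variable, which assumes that certain auxiliary compositions are defined.

*Keywords:* compositional models, marginalization, generating sequence, factorization

*AMS Subject Classification:* 65C50, 60E99, 68T37

## 1. INTRODUCTION

A compositional model describes a probability distribution of many finite-valued variables by a sequence of small distributions, joined by the operator of composition of Jiroušek [3]. To compute with such a model, one needs to describe its marginals in the same form. A formula that removes one variable was found in [4]; it is a counterpart of Shachter's procedure for Bayesian networks [10]. Bína and Jiroušek [1, Theorem 2], extending a result of [5], showed how to remove a whole part of a positive model, provided that the variables it shares with the remainder all belong to one of the remaining distributions. We call this main result of [1] the *reduction theorem*. Computation with compositional models is surveyed in [2], and Malvestuto [8] studies marginalization for more general compositional expressions.

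The proof in [1] applies the one-variable formula repeatedly, follows the variables of all the intermediate distributions, and finally exchanges the resulting distributions for the required ones. The one-variable formula rests in turn on an auxiliary *anticipating operator* and on several lemmas about reordering and regrouping compositions. Positivity is assumed so that the intermediate expressions are defined. In a remark after the theorem, Bína and Jiroušek predict that there is a proof which does not use the one-variable formula.

This paper gives such a proof. We sum out all the unwanted variables together. Each initial segment of the model then becomes a product of two functions, and the theorem can be read off from this product. Besides the definition of composition, the argument needs only the two elementary lemmas proved in Section 3, and positivity is replaced by the assumption that the given model is defined. The proof is in Section 4. In Section 5, which Section 4 does not use, we also derive the one-variable formula [1, Theorem 1] from a telescoping product.

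The ingredients are known. Writing a compositional model as a product of conditional distributions is the basis of its relation to Bayesian networks [4, 9]. Taking factors out of a sum is the principle of local computation (see e. g. [11]). Comparing the marginals of successive initial segments is familiar from the work of Tian and Pearl [12] on networks with hidden variables. Our contribution is the observation that these tools give the reduction theorem directly. We know of no earlier proof other than that of [1], although we could not consult the full texts of [2] and [8].

## 2. OPERATOR OF COMPOSITION

Let $X_i$, $i\in N$, be finitely many variables, each with finitely many values. For $K\subseteq N$, a configuration of the variables indexed by $K$ is written $x_K$. If $f$ is a function of $x_K$ and $L\subseteq K$, then $f^{\downarrow L}$ is the function of $x_L$ obtained by summing $f$ over $x_{K\setminus L}$. For a probability distribution this is its marginal. We abbreviate $f^{\downarrow K\setminus\{\ell\}}$ to $f^{-\{\ell\}}$.

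Products and fractions are taken point-wise. An empty product equals 1, and a fraction with zero denominator equals 0.

**Definition 1.** The *composition* of distributions $\kappa(x_K)$ and $\lambda(x_L)$ is

$$\kappa\triangleright\lambda=\frac{\kappa\cdot\lambda}{\lambda^{\downarrow K\cap L}}.$$

It is *defined* if and only if $\kappa^{\downarrow K\cap L}$ vanishes wherever $\lambda^{\downarrow K\cap L}$ does.

A *generating sequence* is a sequence of distributions $\kappa_1(x_{K_1}),\ldots,\kappa_n(x_{K_n})$. Its *compositional model* is $\kappa_1\triangleright\ldots\triangleright\kappa_n$, evaluated from left to right. The model is defined when each of the successive compositions is, which is always the case for positive distributions. We put

$$U_0=\emptyset,\qquad U_j=K_1\cup\ldots\cup K_j,\qquad c_j=\frac{\kappa_j}{\kappa_j^{\downarrow K_j\cap U_{j-1}}},$$

and call $c_1,\ldots,c_n$ the *factors* of the sequence. The factor $c_j$ is a function of $x_{K_j}$, and it makes sense whether or not the model is defined.

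**Remark.** The only distribution of the empty set of variables is the constant 1, and $1\triangleright\lambda=\lambda$. We take this constant as the model of the empty sequence.

## 3. BASIC PROPERTIES

Both lemmas of this section are standard. We prove them so that nothing below depends on a citation.

**Lemma 1.** The model $\pi=\kappa_1\triangleright\ldots\triangleright\kappa_n$ is defined if and only if the values of $c_1\cdots c_n$ sum to 1. In that case, for $j=0,\ldots,n$,

$$\pi^{\downarrow U_j}=\kappa_1\triangleright\ldots\triangleright\kappa_j=c_1\cdots c_j. \tag{1}$$

*Proof.* Let $p_j=c_1\cdots c_j$. The sum of $c_j$ over $x_{K_j\setminus U_{j-1}}$ is 1 where the denominator of $c_j$ is positive, and 0 elsewhere. Hence

$$p_j^{\downarrow U_{j-1}}\le p_{j-1},$$

with equality if and only if $p_{j-1}$ vanishes wherever that denominator does. When $p_{j-1}$ is a distribution, this is exactly the condition for $p_{j-1}\triangleright\kappa_j$ to be defined, and the composition is then the distribution $p_j$. By induction from $p_0=1$, the model is therefore defined if and only if all $n$ inequalities are equalities, that is, if and only if $p_n$ sums to 1. These equalities also give (1). □

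The second lemma is the factorization criterion for conditional independence (see e. g. [7]), written in the language of compositions [6].

**Lemma 2.** If a distribution $\rho(x_{A\cup B})$ is a product $f(x_A)\,g(x_B)$, then

$$\rho=\rho^{\downarrow A}\triangleright\rho^{\downarrow B}.$$

*Proof.* Let $C=A\cap B$. The composition is defined, since both operands have the marginal $\rho^{\downarrow C}$. Summation gives

$$\rho^{\downarrow A}=f\,g^{\downarrow C},\qquad \rho^{\downarrow B}=f^{\downarrow C}g,\qquad \rho^{\downarrow C}=f^{\downarrow C}g^{\downarrow C},$$

so $\rho^{\downarrow A}\rho^{\downarrow B}=\rho\,\rho^{\downarrow C}$. Where $\rho^{\downarrow C}>0$, divide by it. Where $\rho^{\downarrow C}=0$, both sides of the assertion are 0. □

## 4. MARGINALIZATION BY REDUCTION

We prove a slightly more general statement than that of [1], since the additional hypotheses would play no part in the argument.

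**Theorem 1.** Let $\pi=\kappa_1\triangleright\ldots\triangleright\kappa_n$ be defined. Let $J\subseteq U_n$ and $Z\subseteq\{1,\ldots,n\}$ satisfy $K_j\subseteq J$ for all $j\in Z$. Put

$$O_j=\bigcup_{i\le j,\ i\notin Z}K_i,\qquad
\lambda_j=\begin{cases}\kappa_j & \text{for } j\in Z,\\ \pi^{\downarrow J\cap O_j} & \text{for } j\notin Z.\end{cases}$$

Then $\lambda_1\triangleright\ldots\triangleright\lambda_n$ is defined and equals $\pi^{\downarrow J}$.

*Proof.* Let $\rho_j=\pi^{\downarrow J\cap U_j}$. Since $\rho_0=1$ and $\rho_n=\pi^{\downarrow J}$, it suffices to show that $\rho_j=\rho_{j-1}\triangleright\lambda_j$ for $j=1,\ldots,n$.

We obtain $\rho_j$ by summing (1) over the variables indexed by $U_j\setminus J=O_j\setminus J$. No factor $c_i$ with $i\in Z$ depends on these variables, so

$$\rho_j=f_j\,g_j,\qquad\text{where}\quad f_j=\prod_{i\le j,\ i\in Z}c_i,\qquad g_j=\Big(\prod_{i\le j,\ i\notin Z}c_i\Big)^{\downarrow J\cap O_j}. \tag{2}$$

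If $j\in Z$, then $f_j=f_{j-1}c_j$ and $g_j=g_{j-1}$, so $\rho_j=\rho_{j-1}c_j$. As $K_j\subseteq J$, the variables common to $\rho_{j-1}$ and $\kappa_j$ are indexed by $K_j\cap U_{j-1}$. On this set $\rho_{j-1}$ has, by (1), the same marginal as $\kappa_1\triangleright\ldots\triangleright\kappa_{j-1}$. Hence $\rho_{j-1}\triangleright\kappa_j$ is defined and equals $\rho_{j-1}c_j=\rho_j$.

If $j\notin Z$, put $A=J\cap U_{j-1}$ and $B=J\cap O_j$, so that $A\cup B=J\cap U_j$. In (2), $f_j=f_{j-1}$ is a function of $x_A$, and $g_j$ is a function of $x_B$. Lemma 2 gives

$$\rho_j=\rho_j^{\downarrow A}\triangleright\rho_j^{\downarrow B}=\rho_{j-1}\triangleright\lambda_j. \qquad\square$$

To obtain the reduction theorem, it remains to recall the following notion from [1].

**Definition 2.** A pair $(s,Z)$ with $s\in Z\subsetneq\{1,\ldots,n\}$ is a *reduction* of $\kappa_1,\ldots,\kappa_n$ if

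$$\Big(\bigcup_{j\in Z}K_j\Big)\cap\Big(\bigcup_{j\notin Z}K_j\Big)\subseteq K_s.$$

**Corollary** (reduction theorem). Let $\pi=\kappa_1\triangleright\ldots\triangleright\kappa_n$ be defined, and let $(s,Z)$ be a reduction. Put $J=\bigcup_{j\in Z}K_j$ and $\mu=\pi^{\downarrow K_s}$. With $O_j$ as above, let $\lambda_j=\kappa_j$ for $j\in Z$ and $\lambda_j=\mu^{\downarrow J\cap O_j}$ for $j\notin Z$. Then

$$\pi^{\downarrow J}=\lambda_1\triangleright\ldots\triangleright\lambda_n.$$

*Proof.* By Definition 2, $J\cap O_j\subseteq K_s$. Thus $\mu^{\downarrow J\cap O_j}=\pi^{\downarrow J\cap O_j}$, and Theorem 1 applies. □

**Remark.** For positive $\kappa_1,\ldots,\kappa_n$ the model is automatically defined, and the Corollary is exactly Theorem 2 of [1].

**Remark.** The reduction condition is used only to express all the new distributions as marginals of the single small distribution $\mu$. This is what makes the formula useful in computation. Theorem 1 holds without the condition, but the sets $J\cap O_j$ may then be large.

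## 5. ELIMINATION OF ONE VARIABLE

The reduction theorem no longer depends on the one-variable formula. That formula is still needed for sequences with no suitable reduction, and it too follows quickly from Lemma 1. Its statement involves the anticipating operator [1, 4], which we write $\triangleright_M$.

**Definition 3.** For distributions $\kappa(x_K)$, $\lambda(x_L)$ and a set $M\subseteq N$, put

$$\kappa\triangleright_M\lambda=\big(\lambda^{\downarrow(M\setminus K)\cap L}\cdot\kappa\big)\triangleright\lambda,$$

provided that the composition on the right is defined.

**Theorem 2.** Let $\kappa_1,\ldots,\kappa_n$ be a generating sequence and $\ell\in U_n$. Put $I=\{i:\ell\in K_i\}$, $m=\max I$ and $M_i=U_{i-1}\setminus\{\ell\}$. Let $\tau_i=\kappa_i$ for $i=\min I$, and for every other $i\in I$ let

$$\tau_i=\tau_{a(i)}\triangleright_{M_i}\kappa_i,$$

where $a(i)$ is the predecessor of $i$ in $I$. Assume that all $\tau_i$ are defined. Put $\lambda_i=\tau_i^{-\{\ell\}}$ for $i\in I$ and $\lambda_i=\kappa_i$ for $i\notin I$. If either side of

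$$\kappa_1\triangleright\ldots\triangleright\kappa_n=\lambda_1\triangleright\ldots\triangleright\lambda_n\triangleright\tau_m$$

is defined, then so is the other, the two sides are equal, and

$$(\kappa_1\triangleright\ldots\triangleright\kappa_n)^{-\{\ell\}}=\lambda_1\triangleright\ldots\triangleright\lambda_n.$$

*Proof.* For $i\in I$, the index set of $\tau_i$ is $L_i=\bigcup_{k\in I,\,k\le i}K_k$, and $K_i\subseteq L_i\subseteq U_i$. Hence, for every $j$, the index sets of $\lambda_1,\ldots,\lambda_j$ have union $U_j\setminus\{\ell\}$.

Let $d_1,\ldots,d_n$ be the factors of $\lambda_1,\ldots,\lambda_n$, and let $q_i=\tau_i/\lambda_i$ for $i\in I$. The sequence $\lambda_1,\ldots,\lambda_n,\tau_m$ has the factors $d_1,\ldots,d_n,q_m$. By Lemma 1, all the assertions follow from the identity

$$c_1\cdots c_n=d_1\cdots d_n\,q_m. \tag{3}$$

For $i\notin I$ we have $K_i\cap M_i=K_i\cap U_{i-1}$, so $d_i=c_i$. For $i\in I$ we have

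$$d_i\,q_i=\frac{\tau_i}{\tau_i^{\downarrow L_i\cap M_i}}, \tag{4}$$

both sides being 0 where $\tau_i=0$. For $i=\min I$ this equals $c_i$.

For any other $i\in I$, write $a=a(i)$ and $\varepsilon=\kappa_i^{\downarrow(M_i\setminus L_a)\cap K_i}$, so that $\tau_i=(\varepsilon\tau_a)\triangleright\kappa_i$. Since $\ell\in L_a\subseteq U_{i-1}$, the index set of the distribution $\varepsilon\tau_a$ is

$$L_a\cup(K_i\cap M_i)=L_i\cap U_{i-1}.$$

This set meets $K_i$ in $K_i\cap U_{i-1}$, so $\tau_i=\varepsilon\tau_a c_i$. By Lemma 1, $\tau_i^{\downarrow L_i\cap U_{i-1}}=\varepsilon\tau_a$. As $\varepsilon$ does not depend on $x_\ell$, summing over $x_\ell$ shows that the denominator in (4) is $\varepsilon\lambda_a$. Therefore

$$d_i\,q_i=\frac{\varepsilon\,\tau_a\,c_i}{\varepsilon\,\lambda_a}=q_a\,c_i.$$

The cancellation is valid because $c_i=0$ wherever $\varepsilon=0$. Induction along $I$ now gives $q_m\prod_{i\in I}d_i=\prod_{i\in I}c_i$, and (3) follows. □

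**Remark.** Theorem 1 of [1] is the case in which $\lambda_1\triangleright\ldots\triangleright\lambda_n\triangleright\tau_m$ is assumed to be defined.

## 6. EXAMPLE

Suppose that $\pi=\kappa_1\triangleright\kappa_2\triangleright\kappa_3\triangleright\kappa_4$ is defined, where

$$K_1=\{1,2,3\},\quad K_2=\{3,4\},\quad K_3=\{2,4,5\},\quad K_4=\{2,3,5,6\}.$$

Take $Z=\{1,4\}$, so that $J=\{1,2,3,5,6\}$. Since $J\cap(K_2\cup K_3)=\{2,3,5\}\subseteq K_4$, the pair $(4,Z)$ is a reduction. With $\mu=\pi^{\downarrow K_4}$, the Corollary gives

$$\pi^{-\{4\}}=\kappa_1\triangleright\mu^{\downarrow\{3\}}\triangleright\mu^{\downarrow\{2,3,5\}}\triangleright\kappa_4. \tag{5}$$

The essential step of the proof is $j=3$. There formula (2) reads

$$\rho_3=\kappa_1(x_1,x_2,x_3)\cdot\sum_{x_4}\kappa_2(x_4\mid x_3)\,\kappa_3(x_5\mid x_2,x_4),$$

and Lemma 2 is applied with $A=\{1,2,3\}$ and $B=\{2,3,5\}$.

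The same sets show that the route through the one-variable formula can fail for distributions with zeros. Let all the variables be binary, and let each $\kappa_j$ give probability $1/2$ to each of its two constant configurations. Then $\pi$ is defined and has the same form, and (5) holds with $\mu=\kappa_4$. To remove $X_4$ by Theorem 2, however, we would need

$$\tau_3=\big(\kappa_3^{\downarrow\{2\}}\cdot\kappa_2\big)\triangleright\kappa_3.$$

The configuration $(x_2,x_4)=(0,1)$ has probability $1/4$ under the left operand and probability 0 under $\kappa_3$. Thus $\tau_3$ is not defined.

## 7. CONCLUSION

The reduction theorem follows from one observation: the factors containing no eliminated variable can be taken out of the sum, in every initial segment of the model. The resulting proof needs neither the anticipating operator nor any reordering of compositions, and it covers every model of finite-valued variables that is defined. This confirms the prediction made in [1]. It also shows that the reduction step of the marginalization procedure proposed there is valid for distributions with zeros. We have not addressed the problem of finding a reduction efficiently.

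## REFERENCES

[1] V. Bína and R. Jiroušek: Marginalization in multidimensional compositional models. Kybernetika *42* (2006), 405–422.

[2] V. Bína, R. Jiroušek, and V. Kratochvíl: Foundations of compositional models: inference. Internat. J. General Systems *50* (2021), 409–433.

[3] R. Jiroušek: Composition of probability measures on finite spaces. In: Proc. 13th Conf. Uncertainty in Artificial Intelligence, Morgan Kaufmann, San Francisco 1997, pp. 274–281. arXiv:1302.1551.

[4] R. Jiroušek: Marginalization in composed probabilistic models. In: Proc. 16th Conf. Uncertainty in Artificial Intelligence, Morgan Kaufmann, San Francisco 2000, pp. 301–308. arXiv:1301.3866.

[5] R. Jiroušek: Decomposition of multidimensional distributions represented by perfect sequences. Ann. Math. and Artificial Intelligence *35* (2002), 215–226.

[6] R. Jiroušek: Foundations of compositional model theory. Internat. J. General Systems *40* (2011), 623–678.

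[7] S. L. Lauritzen: Graphical Models. Clarendon Press, Oxford 1996.

[8] F. M. Malvestuto: Marginalization in models generated by compositional expressions. Kybernetika *51* (2015), 541–570.

[9] F. M. Malvestuto: Compositional models, Bayesian models and recursive factorization models. Kybernetika *52* (2016), 696–723.

[10] R. D. Shachter: Probabilistic inference and influence diagrams. Oper. Res. *36* (1988), 589–604.

[11] G. Shafer: Probabilistic Expert Systems. SIAM, Philadelphia 1996.

[12] J. Tian and J. Pearl: On the testable implications of causal models with hidden variables. In: Proc. 18th Conf. Uncertainty in Artificial Intelligence, Morgan Kaufmann, San Francisco 2002, pp. 519–527.
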